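\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\xh}{\hat x}
\newcommand{\Au}{A_{UIO}}
\newcommand{\Buu}{B_{UIO}^u}
\newcommand{\Buy}{B_{UIO}^y}
\newcommand{\Du}{D_{UIO}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf A short proof of the data-driven solvability conditions
for dead-beat UIO-based fault diagnosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

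\begin{abstract}
In this paper we consider discrete-time linear time-invariant systems in
which disturbances and actuator faults enter only the state equation.
Fattore and Valcher characterised when such a system admits a residual
generator, built on a dead-beat unknown-input observer, that identifies
every fault with one step of delay. Their conditions can be tested on exact,
fault-free input/state/output data that satisfy a full row rank assumption.
We give a short, self-contained proof of their result, design statements
included. Necessity follows from two test trajectories. Sufficiency follows
because a decoupling gain of minimal rank acts on the system as a feedback
through the disturbance channel. Explicit formulas for the decoupling step
and an example complete the paper.
\end{abstract}

\section{Introduction}

Unknown-input observers (UIOs) are a standard tool for fault detection and
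identification (FDI) \cite{Chen}, and the conditions for their existence are
classical \cite{Hautus,DZX,Darouach}. Their design from recorded data was
studied by M.S. Turan and G. Ferrari-Trecate \cite{Turan} and by G. Disar\`o
and M.E. Valcher \cite{DV}. Building on these works, G. Fattore and M.E.
Valcher \cite{FV} proved that, for sufficiently rich data, the existence of
a fault-identifying residual generator based on a dead-beat UIO is
equivalent to two rank conditions on the model, to two rank conditions on
the data, and to the existence of suitable solutions of either of two linear
data equations. They also showed which solutions to select. This is the main
result of \cite{FV}, where it is spread over Propositions 5, 7 and 8,
Lemma~9 and formulas (14). We collect it in Theorem~\ref{thm:main}.

Later contributions treat data-driven state estimation by behavioral methods
\cite{DV2}, for descriptor systems \cite{Zhang}, and for higher-order
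difference equations \cite{BP}. To our knowledge, the only available proof
of the FDI result is still the one in \cite{FV}. That proof turns the
observer requirements into four matrix constraints, and obtains their
solvability by adapting \cite{DZX,Darouach}. It then uses a rank lemma,
proved by two changes of basis, to select a decoupling gain and to treat
fault identification. A separate chain of block-rank estimates leads from
the data equations back to the model conditions.

Our proof uses none of these steps. Its main observation is that a
decoupling gain of minimal rank factors through the disturbance matrix. As a
result, the two matrices that must have full column rank for the design to
succeed are the two matrices in the model conditions, each multiplied by a
factor that contains an identity block (see \eqref{eq:fac1} and
\eqref{eq:fac2}). This gives reconstructability and fault identifiability at
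once, and for all such gains. Necessity is read off two trajectories, and no
separate converse is needed for the data equations. We quote no result from
observer theory: even the existence of a dead-beat gain is proved.

The individual tools are not new. Testing an observer on trajectories with
zero output is the idea behind strong detectability \cite{Hautus}. The gain
$E(CE)^\dag$ is standard \cite{Chen,DZX}, and so is the invariance of the
rank of the system matrix under feedback \cite{TSH}. Obtaining the error
dynamics from a data equation follows \cite{Turan,DV}, and two short steps,
marked where they occur, are those of \cite{FV}. Our contribution is the
shorter route to the whole theorem.

Section~\ref{sec:PS} states the problem, and Section~\ref{sec:MB} contains
the two model-based facts we need. Section~\ref{sec:DD} proves the theorem
and derives an algorithm, which is then applied to an example.
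Section~\ref{sec:CR} concludes, and the Appendix constructs the dead-beat
gain.

{\bf Notation}. FCR and FRR stand for full column rank and full row rank.
We write $M^\dag$ for the Moore--Penrose inverse of $M$, and
$\col(M_1,\dots,M_j)$ for the matrices $M_i$ stacked vertically. A pair
$(F,C)$, with $F\in\Rbb^{n\times n}$, is \emph{reconstructable} if
$\col(\lambda I_n-F,C)$ is FCR for all $\lambda\in\Cbb\setminus\{0\}$.

\section{UIO-Based Fault Diagnosis: Problem Statement}\label{sec:PS}

The system $\Sigma$ is
\begin{subequations}\label{eq:sys}
\begin{align}
x(k+1)&=Ax(k)+B[u(k)+f(k)]+Ed(k),\\
y(k)&=Cx(k),\qquad k\in\mathbb Z_+,
\end{align}
\end{subequations}
with state $x(k)\in\Rbb^n$, output $y(k)\in\Rbb^p$, known input
$u(k)\in\Rbb^m$, actuator fault $f(k)\in\Rbb^m$ and disturbance
$d(k)\in\Rbb^r$. As in \cite{FV}, $E$ is FCR throughout. A residual
generator is a system
\begin{subequations}\label{eq:gen}
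\begin{align}
z(k+1)&=\Au z(k)+\Buu u(k)+\Buy y(k),\\
\xh(k)&=z(k)+\Du y(k),\\
\rho(k)&=y(k)-C\xh(k),
\end{align}
\end{subequations}
with $z(k)\in\Rbb^n$. The estimation error is $e\doteq x-\xh$, so the
residual is $\rho=Ce$. A \emph{run} is any solution of
\eqref{eq:sys}--\eqref{eq:gen}. The \emph{FDI problem} asks for a residual
generator that meets two goals.
\begin{itemize}
\item[G1)] There is $k_0>0$ such that $e(k)=0$ for all $k\ge k_0$ in every
fault-free run.
\item[G2)] There is $N\ge1$ such that, for every $k_f\ge k_0$ and among the
runs that are fault-free before $k_f$, the residuals
$\rho(k_f+1),\dots,\rho(k_f+N)$ determine $f(k_f),\dots,f(k_f+N-1)$.
\end{itemize}
Goal G2 is the notion of identification used in \cite[Section III-B]{FV}.
It includes detection, by comparison with a fault-free run. The choice of
$N$ is immaterial: our necessity proof uses only one $N$, while the
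generators we construct work for every $N$.

\section{Model-Based Approach}\label{sec:MB}

The model conditions of \cite{FV} are
\begin{subequations}\label{eq:M}
\begin{align}
&P(\lambda)\doteq\begin{bmatrix}\lambda I_n-A&-E\\ C&0\end{bmatrix}
\text{ is FCR},\ \forall\lambda\in\Cbb\setminus\{0\},\label{eq:M1}\\
&\begin{bmatrix}CB&CE\end{bmatrix}\text{ is FCR}.\label{eq:M2}
\end{align}
\end{subequations}

\subsection{Two test trajectories}

\begin{proposition}\label{prop:nec}
If the FDI problem is solvable, then \eqref{eq:M} holds.
\end{proposition}

\begin{proof}
Take $z(0)=0$ and $u\equiv0$. Then $\xh$ and $\rho$ remain zero as long as
$y$ does.

Let $P(\lambda)\col(\xi,\delta)=0$ with $\lambda\ne0$. The real and
imaginary parts of $x(k)=\lambda^k\xi$, $d(k)=\lambda^k\delta$ give
fault-free runs with $y\equiv0$, hence with $e=x$. By G1,
$\lambda^{k_0}\xi=0$. So $\xi=0$, then $E\delta=0$, and $\delta=0$. This
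proves \eqref{eq:M1}.

Let $CB\varphi+CE\delta=0$, with $\varphi$ and $\delta$ real. Start from
$x(0)=0$, and let $f$ and $d$ vanish except at time $j=k_0+N-1$, where
$f(j)=\varphi$ and $d(j)=\delta$. Then $y$, $\xh$ and $\rho$ vanish at all
times $k\le j+1$, as they do in the zero run. By G2 with $k_f=k_0$, we get
$\varphi=0$. The run is therefore fault-free, and G1 gives
$E\delta=e(j+1)=0$. So $\delta=0$, which proves \eqref{eq:M2}.
\end{proof}

\subsection{Decoupling as a feedback}

\begin{proposition}\label{prop:fb}
Assume \eqref{eq:M}. There is a matrix $D\in\Rbb^{n\times p}$ of rank $r$
with $DCE=E$. For every such $D$, the pair $((I_n-DC)A,C)$ is
reconstructable and $C(I_n-DC)B$ is FCR.
\end{proposition}

\begin{proof}
By \eqref{eq:M2}, $CE$ is FCR, so $E(CE)^\dag$ is one such matrix. For any
such $D$, we have $\im E\subseteq\im D$ and both spaces have dimension $r$.
Hence $D=EG$ for some $G$, and
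\begin{align}
\begin{bmatrix}\lambda I_n-(I_n-DC)A\\ C\end{bmatrix}
&=P(\lambda)\begin{bmatrix}I_n\\ -GCA\end{bmatrix},\label{eq:fac1}\\
C(I_n-DC)B
&=\begin{bmatrix}CB&CE\end{bmatrix}
\begin{bmatrix}I_m\\ -GCB\end{bmatrix}.\label{eq:fac2}
\end{align}
For $\lambda\ne0$, both right-hand sides are products of FCR matrices.
\end{proof}

\section{Data-Driven Approach}\label{sec:DD}

A fault-free experiment of length $T$ is performed on $\Sigma$. The columns
of $U_p$, $D_p$, $X_p$ and $Y_p$ are the samples of $u$, $d$, $x$ and $y$ at
times $0,\dots,T-2$. The columns of $X_f$ and $Y_f$ are the samples of $x$
and $y$ at times $1,\dots,T-1$. All these matrices are known except $D_p$.
With $H\doteq\col(U_p,D_p,X_p)$, they satisfy
\begin{equation}\label{eq:data}
X_f=\begin{bmatrix}B&E&A\end{bmatrix}H,\quad Y_p=CX_p,\quad Y_f=CX_f.
\end{equation}
We adopt the rank hypothesis of \cite[Assumption 2]{FV}.

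\begin{assumption}\label{ass:H}
The matrix $H$ is FRR.
\end{assumption}

In particular $X_p$ is FRR, so $C=Y_pX_p^\dag$ is known.

\begin{theorem}[Fattore and Valcher \cite{FV}]\label{thm:main}
Let Assumption~\ref{ass:H} hold. Then statements i)--v) are equivalent.
\begin{itemize}
\item[i)] The FDI problem is solvable.
\item[ii)] The model conditions \eqref{eq:M} hold.
\item[iii)] For all $\lambda\in\Cbb\setminus\{0\}$,
\[
\rank\begin{bmatrix}\lambda X_p-X_f\\ Y_p\\ U_p\end{bmatrix}
=\rank\begin{bmatrix}X_p\\ Y_f\end{bmatrix}=n+m+r.
\]
\item[iv)] The equation
\begin{equation}\label{eq:three}
X_f=T_1U_p+T_3X_p+T_4Y_f
\end{equation}
has a real solution with $(T_3,C)$ reconstructable and $CT_1$ FCR.
\item[v)] The equation
\begin{equation}\label{eq:four}
X_f=T_1U_p+T_2Y_p+T_3X_p+T_4Y_f
\end{equation}
has a real solution with $T_3$ nilpotent and $CT_1$ FCR.
\end{itemize}
When they hold, the following are also true.
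\begin{itemize}
\item[a)] Equation \eqref{eq:three} has real solutions with $\rank T_4=r$,
and each of them has the two properties in iv).
\item[b)] For each solution as in v), the matrices
\begin{equation}\label{eq:mat}
\begin{aligned}
\Au&=T_3,&\Buu&=T_1,\\
\Du&=T_4,&\Buy&=T_2+T_3T_4
\end{aligned}
\end{equation}
solve the FDI problem, with $k_0=n$ and every $N\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $H$ has a right inverse, a right factor $H$ can be dropped from ranks
and cancelled from equations.

\smallskip\noindent
i) $\Rightarrow$ ii) is Proposition~\ref{prop:nec}.

\smallskip\noindent
ii) $\Leftrightarrow$ iii) (as in \cite{FV}). By \eqref{eq:data}, the two
matrices in iii) are
\[
\begin{bmatrix}-B&-E&\lambda I_n-A\\ 0&0&C\\ I_m&0&0\end{bmatrix}H,
\quad
\begin{bmatrix}0&0&I_n\\ CB&CE&CA\end{bmatrix}H.
\]
Their ranks are $m+\rank P(\lambda)$ and $n+\rank[\,CB\ \ CE\,]$.

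\smallskip\noindent
ii) $\Rightarrow$ a) and iv). Substituting \eqref{eq:data} and cancelling
$H$ shows that \eqref{eq:three} is equivalent to
\begin{equation}\label{eq:cancel}
\begin{bmatrix}T_1&0&T_3\end{bmatrix}
=(I_n-T_4C)\begin{bmatrix}B&E&A\end{bmatrix}.
\end{equation}
The middle block says that $T_4CE=E$, and the outer blocks define $T_1$ and
$T_3$. So a) is Proposition~\ref{prop:fb} with $D=T_4$, and iv) follows.

\smallskip\noindent
iv) $\Rightarrow$ v) (as in \cite{FV}). Choose $L$ with $T_3-LC$ nilpotent
(Lemma~\ref{lem:db} in the Appendix). Since $Y_p=CX_p$, the quadruple
$(T_1,L,T_3-LC,T_4)$ solves \eqref{eq:four}.

\smallskip\noindent
v) $\Rightarrow$ b) and i). Fix a run and a time $k$, and choose $g$ with
$Hg=\col(u(k)+f(k),d(k),x(k))$. Multiplying \eqref{eq:four} by $g$ and using
\eqref{eq:data}, we get
\begin{align*}
x(k+1)={}&T_1[u(k)+f(k)]+T_2y(k)\\
&+T_3x(k)+T_4y(k+1).
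\end{align*}
With the matrices \eqref{eq:mat}, eliminating $z$ from \eqref{eq:gen} gives
\[
\xh(k+1)=T_1u(k)+T_2y(k)+T_3\xh(k)+T_4y(k+1).
\]
By subtraction,
\begin{equation}\label{eq:err}
e(k+1)=T_3e(k)+T_1f(k).
\end{equation}
As $T_3^n=0$, G1 holds with $k_0=n$, and $e(k_f)=0$ in every run that is
fault-free before $k_f\ge n$. As $CT_1$ is FCR, \eqref{eq:err} also gives
\begin{equation}\label{eq:fault}
f(k)=(CT_1)^\dag[\rho(k+1)-CT_3e(k)].
\end{equation}
Starting from $e(k_f)=0$ and alternating \eqref{eq:fault} and
\eqref{eq:err}, we recover each $f(k)$, $k\ge k_f$, from
$\rho(k_f+1),\dots,\rho(k+1)$. So G2 holds for every $N$.
\end{proof}

\begin{remark}
The proof uses the data only through \eqref{eq:data} and
Assumption~\ref{ass:H}. For any $\Sigma$, we may take $H=I_{m+r+n}$ and
define $X_f$, $Y_p$ and $Y_f$ by \eqref{eq:data}. Hence
i)~$\Leftrightarrow$~ii) holds with no hypothesis on data, as stated in
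\cite[Proposition 5]{FV}. Moreover, Algorithm~1 of \cite{FV} computes a
solution of \eqref{eq:three} with $\rank T_4=r$, then a dead-beat gain $L$,
and then the matrices \eqref{eq:mat} of the resulting quadruple. Its
correctness therefore follows from a) and b).
\end{remark}

This completes the proof of the result of \cite{FV}. We add that a solution
with $\rank T_4=r$ can be written down explicitly, without knowing $r$. Set
$Z\doteq\col(U_p,X_p)$ and $R\doteq X_f(I_{T-1}-Z^\dag Z)$, and define
\begin{equation}\label{eq:closed}
T_4=R(CR)^\dag,\qquad
\begin{bmatrix}T_1&T_3\end{bmatrix}=(X_f-T_4Y_f)Z^\dag.
\end{equation}

\begin{corollary}\label{cor:closed}
Let Assumption~\ref{ass:H} hold. If $CE$ is FCR, then \eqref{eq:closed} is
the solution of \eqref{eq:three} with $T_4=E(CE)^\dag$. In all cases, the
FDI problem is solvable if and only if the triple \eqref{eq:closed} solves
\eqref{eq:three} with $(T_3,C)$ reconstructable and $CT_1$ FCR.
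\end{corollary}

\begin{proof}
By \eqref{eq:data}, $R=E\Delta$ with $\Delta\doteq D_p(I_{T-1}-Z^\dag Z)$.
The matrix $\Delta$ is FRR, because for every $\delta$ there is $g$ with
$Hg=\col(0,\delta,0)$, and then $\Delta g=\delta$. If $CE$ is FCR, then
$CR=(CE)\Delta$ is a full rank factorisation. So
$(CR)^\dag=\Delta^\dag(CE)^\dag$ and $T_4=E(CE)^\dag$. It follows that
$X_f-T_4Y_f=(I_n-T_4C)[\,B\ \ A\,]Z$. Since $ZZ^\dag=I_{m+n}$, the triple
satisfies \eqref{eq:cancel}. This proves the first claim.

If the problem is solvable, then $CE$ is FCR by ii), and a) applies to this
triple. The converse is iv) $\Rightarrow$ i).
\end{proof}

The resulting procedure is Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Residual generator design under Assumption~\ref{ass:H}}\label{alg}
\textbf{Input}: $U_p$, $X_p$, $X_f$, $Y_p$, $Y_f$.\\
\textbf{Output}: a solution of the FDI problem, if one exists.
\begin{enumerate}
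\item[\textbf{1.}] Compute $C=Y_pX_p^\dag$ and the triple \eqref{eq:closed}.
\item[\textbf{2.}] Test whether \eqref{eq:three} holds, $CT_1$ is FCR and
$(T_3,C)$ is reconstructable. If a test fails, no solution exists.
\item[\textbf{3.}] Otherwise choose $L$ with $T_3-LC$ nilpotent, and apply
\eqref{eq:mat} to the quadruple $(T_1,L,T_3-LC,T_4)$.
\end{enumerate}
\end{algorithm}

\begin{example}
Let $\mathbf e_1,\dots,\mathbf e_5$ be the canonical basis of $\Rbb^5$. The
system of \cite[Example 10]{FV} has $B=\mathbf e_1$,
$E=[\,\mathbf e_3\ \ \ \mathbf e_3+\mathbf e_4\,]$ and
{\small
\begin{align*}
A&=\begin{bmatrix}
0.8&0&0&0&0\\ -0.8&0&0&0&0\\ -1&0&-1.2&-0.5&-1.3\\
2&-0.6&2.6&1&2.3\\ 0.8&-0.9&0.6&0.1&0\end{bmatrix},\\
C&=\begin{bmatrix}1&0&0&0&0\\ 0&0&1&-2&0\\ -1&0&0&1&0\end{bmatrix}.
\end{align*}}%
By Corollary~\ref{cor:closed}, all data sets that satisfy
Assumption~\ref{ass:H} lead to the same triple, namely
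\begin{gather*}
T_4=\begin{bmatrix}0&\mathbf e_3&2\mathbf e_3+\mathbf e_4\end{bmatrix},
\qquad T_1=\mathbf e_1+2\mathbf e_3+\mathbf e_4,\\
T_3=\ell\,\mathbf e_1^\top+\mathbf e_5w^\top,
\end{gather*}
where $\ell=0.8\col(1,-1,2,1,1)$ and $w=\col(0,-0.9,0.6,0.1,0)$. The gain
$L=[\,\ell\ \ 0\ \ 0\,]$ gives $\Au=\mathbf e_5w^\top$, so $\Au^2=0$ and
$C\Au=0$. Since $CT_1=\col(1,0,0)$, the residual is
$\rho(k+1)=\col(f(k),0,0)$ for all $k\ge0$.
\end{example}

\section{Concluding remarks}\label{sec:CR}

We have reproved the solvability and design results of \cite{FV} under the
original hypotheses, using only elementary linear algebra. Each of the two
model conditions is shown to be necessary by one trajectory, and is carried
over to the observer by one factorisation. The factorisations also explain
the rule $\rank T_4=r$ of \cite{FV}: it forces $\im T_4=\im E$, so that
$T_1$ and $T_3$ differ from $B$ and $A$ only in the directions of the
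disturbance. Noisy data, disturbances in the output equation and
identification with longer delays lie outside the theorem, and we have not
addressed them.

\appendix

The following fact is classical. Constructing dead-beat gains from nested
subspaces is also a known idea \cite{VD,Tuna}. We include a proof to keep
the paper self-contained.

\begin{lemma}\label{lem:db}
A real pair $(F,C)$ is reconstructable if and only if $F-LC$ is nilpotent
for some real $L$.
\end{lemma}

\begin{proof}
If $F\xi=\lambda\xi$ and $C\xi=0$, then $(F-LC)\xi=\lambda\xi$. This proves
the ``if'' part.

Conversely, let $(F,C)$ be reconstructable and set $W\doteq\ker C$. We show,
by induction on $\dim V$, that every subspace $V\subseteq\Rbb^n$ with
$F(V\cap W)\subseteq V$ admits a nilpotent linear map $\Phi:V\to V$ that
agrees with $F$ on $V\cap W$. For $V=\Rbb^n$, this says that $F-\Phi$
vanishes on $\ker C$, so $F-\Phi=LC$ for some $L$, as required.

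The case $V=\{0\}$ is trivial. Otherwise, set $V'\doteq F(V\cap W)$. If
$V'=V$, a dimension count shows that $V\subseteq W$ and that $F$ is
invertible on $V$. Then $F$ has a complex eigenvector $\xi$ with nonzero
eigenvalue and $C\xi=0$, which contradicts reconstructability. So
$V'\subsetneq V$. Since $F(V'\cap W)\subseteq V'$, induction provides a
nilpotent $\Phi':V'\to V'$ that agrees with $F$ on $V'\cap W$. The maps
$\Phi'$ and $F|_{V\cap W}$ take values in $V'$ and agree where both are
defined. Hence they have a common linear extension $\Phi:V\to V'$, and
$\Phi^{j+1}=(\Phi')^j\Phi=0$ for large $j$.
\end{proof}

\end{document}
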